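\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Greedy log-determinant maximization\\ at nearly the cost of one matrix inverse form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms for log-determinant objectives make one decision per item, and each decision depends on bilinear inverse forms $u^\top A^{-1}u$. Gauss quadrature evaluates one such form with about $\sqrt\kappa$ matrix--vector products, where $\kappa$ is the condition number. We show that an entire greedy run costs little more. With $\sqrt\kappa\,\poly(\log(N\kappa),1/\eps)$ products we order all $N$ items so that \emph{every} step is greedy up to a tolerance $\eps$. This holds for entropy, mutual information and information gain, and takes nearly linear time on sparse kernels that are well conditioned or diagonally dominant. Double greedy admits a similar speedup. We also prove that $\Omega(\sqrt\kappa)$ products are needed for any constant approximation ratio for information gain or entropy. The main ingredient is a new way to compute greedy orderings in few adaptive rounds. It applies to general submodular functions, and it finds the pivots of a relaxed column-pivoted QR factorization in input-sparsity time.
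\end{abstract}

\section{Introduction}

Choosing a principal submatrix with a large determinant is a basic task in experimental design, diverse subset selection and numerical linear algebra. The standard method is greedy. Given a positive definite $K\in\R^{N\times N}$ and a current set $S$, it adds the item $i$ with the largest Schur complement
\begin{equation}\label{eq:schur}
K_{ii}-K_{i,S}K_S^{-1}K_{S,i}.
\end{equation}
The second term is a \emph{bilinear inverse form} (BIF).

Li, Sra and Jegelka~\cite{lsj} showed how to take decisions of this kind without factoring $K_S$. Gauss-type quadrature encloses a BIF in an interval that shrinks geometrically, so one comparison costs roughly $\sqrt\kappa$ products with $K$. This makes each decision cheap, but the number of decisions stays the same. A run that treats a constant fraction of the items takes quadratic time, even if $K$ has $O(N)$ nonzero entries and $\kappa=O(1)$.

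That cost looks hard to avoid, because each choice changes the matrix in all later BIFs. Indeed, the closely related task of Gaussian elimination with exact pivoting is P-complete~\cite{vavasis}. \emph{How many products does the whole run need, if near ties may be broken either way?} We answer this question up to logarithmic factors.

\textbf{Contributions.}
\begin{list}{--}{\leftmargin=1em}
\item We compute a complete ordering in which every step is greedy up to $\eps$ with $\sqrt\kappa\,\poly(\log(N\kappa),1/\eps)$ products in total (Theorem~\ref{thm:main}). For information gain, its prefixes are $(1-1/e-\eps)$-approximate for all budgets at once.
\item We obtain this from a general theorem: for a submodular function with bounded gains, such an ordering needs only polylogarithmically many rounds of approximate gain evaluations (Theorem~\ref{thm:order}, Corollary~\ref{cor:sub}).
\item We give a corresponding result for double greedy (Theorem~\ref{thm:dg}), and show that the factor $\sqrt\kappa$ is necessary for all randomized algorithms, greedy or not (Theorem~\ref{thm:lower}).
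\item We deduce nearly linear running times for regularized graph Laplacians, and an input-sparsity bound for the pivots of QR (Corollaries~\ref{cor:sdd} and~\ref{cor:qr}).
\end{list}

\paragraph{Related Work.}
Incremental Cholesky updates perform $k$ greedy steps in $O(Nk^2)$ time~\cite{czz}. Hemmi et al.~\cite{hemmi} combine them with lazy evaluation, and implement double greedy in $O(N^3)$ time. Han et al.~\cite{han} share a run of conjugate gradients among the candidates of one step. To our knowledge, all earlier guarantees for greedy selection on general sparse kernels cost at least quadratic time when $k$ is proportional to $N$. Nearly linear time is known for adding edges to a graph to maximize its number of spanning trees~\cite{lpyz}. That result relies on sparsifying Schur complements of Laplacians. Randomized pivoted QR~\cite{dg} chooses blocks of pivots from a small sketch, but still chooses them one after another.

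The closest combinatorial work concerns parallel algorithms. Polylogarithmically many adaptive rounds suffice for the ratio $1-1/e-\eps$~\cite{brs,fmz}, and even fewer for the ratio $1/2-\eps$ of double greedy~\cite{cfk,env}. These methods control the gain of a batch on average or in expectation, which is enough when only the final value matters. They do not return a greedy ordering. A guarantee for each selected item is known for set cover~\cite{bpt}; we know of none for general submodular functions or for determinants. We borrow decreasing thresholds from~\cite{bv}, sampling and filtering from~\cite{brs,fmz}, and geometrically growing random batches from~\cite{bfs}. The new step is a sequence of \emph{rising} thresholds that turns an average guarantee into one for every item.

Estimating many quadratic forms from a few random solves is due to Spielman and Srivastava~\cite{ss}; see~\cite{py} for Gaussian variances. Lower bounds of order $\sqrt\kappa$ are known for Gaussian sampling~\cite{chewi} and linear systems~\cite{dem}. Our lower bound uses the moment-matching method of~\cite{chewi}.

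\section{Motivating Applications}\label{sec:apps}

We consider three submodular functions on subsets of $[N]$. Write $\bar S=[N]\setminus S$, and let empty determinants equal $1$.

\textbf{Entropy and determinantal point processes.} The function
\[
F_1(S)=\log\det K_S
\]
is, up to normalization, the entropy of a Gaussian vector with covariance $K_S$. Maximizing it is also MAP inference for the determinantal point process with ensemble kernel $K$. It need not be monotone, and it is the objective on which~\cite{lsj} runs double greedy.

\textbf{Sensing.} Two standard criteria for placing sensors in a Gaussian process are mutual information~\cite{krause} and information gain at noise level $\sigma>0$~\cite{srinivas}. Up to a factor of two they are
\[
F_2(S)=\log\det K_S+\log\det K_{\bar S}-\log\det K,
\qquad
F_3(S)=\log\det(I+\sigma^{-2}K_S).
\]

\textbf{Pivoted factorizations.} The greedy order for $F_1$ is the pivot order of Cholesky factorization with complete pivoting. If $K=V^\top V$, it is the pivot order of column-pivoted QR on $V$~\cite{bg}. Here the ordering itself is the desired output. A guarantee on average is of little use, since a single tiny pivot makes the selected submatrix nearly singular.

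\section{Background on Gains and Sweeps}\label{sec:background}

We work in exact arithmetic, with $N\ge2$. As in~\cite{lsj}, we are given numbers $0<\lambda_{\min}<\lambda_{\max}$ that enclose the spectrum of $K$. We put $\kappa=\lambda_{\max}/\lambda_{\min}$ and assume $\kappa\ge3$. A \emph{product} is one evaluation of $x\mapsto Kx$.

The \emph{gain} of item $i$ at a set $S$, which may or may not contain $i$, is
\[
g_i(S)=F(S\cup\{i\})-F(S\setminus\{i\}).
\]
Let $s_i(S)$ be the Schur complement~\eqref{eq:schur} with $S\setminus\{i\}$ in place of $S$. Its reciprocal is a diagonal entry of $K_{S\cup\{i\}}^{-1}$, so $s_i(S)\in[\lambda_{\min},\lambda_{\max}]$. The gains of $F_1$ are $\log s_i(S)$, and those of $F_2$ are $\log s_i(S)-\log s_i(\bar S)$.

A \emph{score system} is a family of numbers $h_i(S)\in[-\infty,\infty)$ such that $h_i(S)$ depends only on $S\setminus\{i\}$ and is nonincreasing in $S$. We use $h=g$ for $F_1$ and $F_2$, and $h=\log g$ for $F_3$. A sequence $\pi_1,\pi_2,\dots$ of distinct items, with prefixes $S_t=\{\pi_1,\dots,\pi_t\}$, is \emph{$\eps$-greedy} if
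\begin{equation}\label{eq:greedy}
h_{\pi_t}(S_{t-1})\ \ge\ \max_{i\notin S_{t-1}}h_i(S_{t-1})-\eps
\qquad\text{for every }t.
\end{equation}
For $F_1$, this says that each pivot is at least $e^{-\eps}$ times the largest available one. For $F_3$, it says the same about each gain.

An \emph{$\eta$-sweep at $S$} returns estimates $\tilde h_i\in[h_i(S)-\eta,\,h_i(S)+\eta]$ for all $i\in[N]$, including the members of $S$. Its answers may depend on earlier queries and on private randomness, but on nothing else. A sweep involves $N$ different BIFs. By the sketching idea of~\cite{ss}, it costs little more than one.

\begin{lemma}[Cost of a sweep]\label{lem:sweep}
Let $\eta,\delta\in(0,1)$. For each of $F_1,F_2,F_3$, an $\eta$-sweep can be computed with failure probability at most $\delta$ using
\[
O\bigl(\sqrt\kappa\,\eta^{-2}\log(N/\delta)\log(N\kappa/\eta)\bigr)
\]
products, and $O(N)$ further operations per product.
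\end{lemma}

Appendix~\ref{app:sweep} gives the proof. Our main task is to replace $N$ sweeps, one for each greedy step, by polylogarithmically many.

\section{Main Theoretical Results}\label{sec:main}

We address three questions in turn: how many sweeps a greedy ordering needs, how many products this amounts to, and whether any algorithm can use fewer. The algorithms appear in Section~\ref{sec:algos}, and the proofs in the appendices.

\subsection{Greedy Orderings from Few Sweeps}

A \emph{$\tau$-chain from $S$} is a sequence of distinct items $i_1,\dots,i_r\notin S$ such that
\[
h_{i_t}(S\cup\{i_1,\dots,i_{t-1}\})\ge\tau\qquad\text{for every }t.
\]
Let $\nu_\tau(S)$ be the greatest length of such a chain. It is nonincreasing in $S$, and it vanishes exactly when all items outside $S$ have score below $\tau$.

We need one structural property: if a long chain exists, then no small set can lower all scores. Call $h$ \emph{$(\eta,\gamma)$-robust}, with $0<\gamma\le1$, if for all $\tau\in\R$ and all disjoint $S,B$, the conditions
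\begin{equation}\label{eq:robust}
h_i(S)\le\tau+1\quad(i\notin S),
\qquad
h_i(S\cup B)\le\tau-\eta\quad(i\notin S\cup B)
\end{equation}
imply $|B|\ge\gamma\,\nu_\tau(S)$.

\begin{lemma}[Robustness]\label{lem:robust}
For $0<\eta\le1$, the following score systems are $(\eta,\gamma)$-robust.
\begin{enumerate}
\item[(a)] The gains of a submodular function, if they lie in an interval of length $\Lambda\ge1$. Here $\gamma=\eta/\Lambda$.
\item[(b)] The logarithms of the gains of a monotone submodular function. Here $\gamma=\eta/5$.
\item[(c)] The scores $h_i(S)=\log\operatorname{dist}^2\bigl(v_i,\operatorname{span}\{v_j:j\in S\setminus\{i\}\}\bigr)$, for arbitrary vectors $v_i\in\R^d$. Here $\gamma=\eta^2/9$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Greedy ordering]\label{thm:order}
Let $h$ be a score system with $h_i(\emptyset)\le b$ for all $i$. Let $a<b$ and $\eps,\delta\in(0,1)$, and put
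\begin{equation}\label{eq:params}
P=\Bigl\lceil\frac{2(b-a)}{\eps}\Bigr\rceil,\qquad
R=\Bigl\lceil\log_2\frac{NP}{\delta}\Bigr\rceil,\qquad
\eta=\frac{\eps}{10R}.
\end{equation}
Suppose that $h$ is $(\eta,\gamma)$-robust. Then Algorithm~\ref{alg:order} makes $O(PR\gamma^{-1}\log N)$ sweeps of accuracy $\eta$. With probability at least $1-\delta$ it returns an $\eps$-greedy sequence after which every remaining item has score below $a$, together with the score of each chosen item to within $\eps$.
\end{theorem}

If all scores are at least $a$, no item remains, and the sequence orders the whole ground set. An exact sweep takes $N+1$ function values, so Lemma~\ref{lem:robust}(a) gives the following.

\begin{corollary}[Submodular functions]\label{cor:sub}
Let the gains of a submodular function lie in a known interval of length $\Lambda\ge1$. An $\eps$-greedy ordering of all items can be found, with probability at least $1-\delta$, in $O\bigl(\Lambda^2\eps^{-2}\log^3\frac{N\Lambda}{\eps\delta}\bigr)$ rounds of $N+1$ value queries each.
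\end{corollary}

\subsection{Upper Bounds}

Combining Theorem~\ref{thm:order} with Lemma~\ref{lem:sweep} yields our main result.

\begin{theorem}[Cost of a greedy run]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $\cL=\log\frac{N\kappa}{\eps\delta}$. For each of $F_1,F_2,F_3$, an $\eps$-greedy ordering of all $N$ items can be computed, with probability at least $1-\delta$, using
\[
O\bigl(\sqrt\kappa\,\eps^{-4}\cL^9\bigr)
\]
products and $O(N)$ further operations per product. For $F_3$, the prefixes of this ordering satisfy
\[
F_3(S_k)\ge(1-1/e-\eps)\max_{|S|=k}F_3(S)\qquad\text{for all }k.
\]
\end{theorem}

Thus the running time on a sparse kernel is $\nnz(K)\sqrt\kappa\,\poly(\cL/\eps)$, however many items are selected. For $F_1$ we obtain the pivot order and, up to factors $e^{\pm\eps}$, all the pivots. The Cholesky factor, which may be dense, is never formed.

The next result matches the guarantee of double greedy~\cite{buchbinder} up to $\eps$ per decision. Here $\OPT=\max_SF(S)$.

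\begin{theorem}[Cost of double greedy]\label{thm:dg}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] For $F\in\{F_1,F_2\}$, Algorithm~\ref{alg:dg} uses $O\bigl(\sqrt\kappa\,\eps^{-3}\log^3(N\kappa/\eps)\bigr)$ products and returns a set $X$ with
\[
\E F(X)\ge\tfrac12\OPT+\tfrac14F([N])-\eps N.
\]
\item[(b)] Suppose that the entries of $K$ are given and $\det K\ge1$. Then $\E F_1(X)\ge(\frac12-\eps)\OPT$ can be achieved in time $\nnz(K)\poly(\kappa,1/\eps,\log N)$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

An algorithm need not evaluate any BIF to find a good set. Nevertheless, it must pay for one.

\begin{theorem}[Necessity of $\sqrt\kappa$]\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all large $\kappa$. For each of the two problems below, there are arbitrarily large $N$ at which every randomized algorithm that accesses $K$ through at most $c\sqrt\kappa$ adaptive products has expected value below $\alpha\,\OPT$ on some instance.
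\begin{enumerate}
\item[(a)] Maximize $F_3(S)$ subject to $|S|=k$, on instances with $\OPT\ge k/2$.
\item[(b)] Maximize $F_1(S)$ without constraints, on instances with $\det K\ge1$ and $\OPT\ge N/3$.
\end{enumerate}
\end{theorem}

For small fixed $\eps$, Theorem~\ref{thm:main} for $F_3$ and Theorem~\ref{thm:dg}(a) for $F_1$ are therefore optimal up to powers of $\log(N\kappa)$. So is Theorem~\ref{thm:main} for $F_1$: applied to $I+\sigma^{-2}K$, it yields a set with $F_3(S_k)\ge(1-1/e)(\OPT-\eps k)$, by the usual greedy analysis.

\section{Algorithmic Results and Applications}\label{sec:algos}

\subsection{Batched Greedy Algorithm}

Algorithm~\ref{alg:extend} searches for a long chain. It grows a trial set $B$ in random batches whose sampling rates double. After each batch, one sweep serves two purposes. It removes the candidates whose score has fallen too far, and it certifies those members of the batch whose score is still high given all other members. Only certified items are returned.

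\begin{algorithm}[ht]\small
\caption{\textsc{Extend}$(S,\tau)$}\label{alg:extend}
\begin{algorithmic}
\STATE $J=\lceil\log_2N\rceil+2$;\quad $p_1=2^{1-J}$;\quad $p_j=2^{j-1-J}$ for $2\le j\le J$
\STATE Give each $i\notin S$ an independent level $\ell_i$, with $\Pr(\ell_i=j)=p_j$
\STATE Run an $\eta$-sweep at $S$;\quad $\cA_0=\{i\notin S:\tilde h_i\ge\tau-2\eta\}$;\quad $B_0=\emptyset$
\FOR{$j=1$ to $J$}
\STATE $T_j=\{i\in\cA_{j-1}:\ell_i=j\}$;\quad $B_j=B_{j-1}\cup T_j$
\STATE Run an $\eta$-sweep at $S\cup B_j$
\STATE $G_j=\{i\in T_j:\tilde h_i\ge\tau-4\eta\}$ \COMMENT{certified items}
\STATE $\cA_j=\{i\in\cA_{j-1}\setminus T_j:\tilde h_i\ge\tau-2\eta\}$ \COMMENT{remaining candidates}
\ENDFOR
\STATE \textbf{return} the sequence $G$ that lists $G_1$, then $G_2$, and so on
\end{algorithmic}
\end{algorithm}

Discarding the uncertified items creates a difficulty. They may be the reason why other scores fell, and those scores recover once they are gone. A call finds a chain at level $\tau-5\eta$ whose expected length is comparable to $\nu_\tau$. This need not reduce $\nu_\tau$, and it may be a negligible part of $\nu_{\tau-5\eta}$.

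Algorithm~\ref{alg:order} resolves this by raising the threshold in steps of $5\eta$ within each phase. Everything selected at one threshold forms a single chain at the previous threshold. A bound on chain length at one threshold therefore leads, after $O(1/\gamma)$ calls, to half that bound at the next. After logarithmically many steps no chain is left, and the threshold has moved by only $\eps/2$.

\begin{algorithm}[ht]\small
\caption{Batched Greedy}\label{alg:order}
\begin{algorithmic}
\REQUIRE $a,b,\eps,\delta,\gamma$, and the parameters $P,R,\eta$ from~\eqref{eq:params}
\STATE $S=$ the empty sequence
\FOR{phase $p=1$ to $P$}
\STATE $u_p=b-p\eps/2$
\FOR{stage $r=1$ to $R$}
\STATE $\tau_r=u_p-5\eta(R-r)$
\STATE Repeat $\lceil6/\gamma\rceil$ times: append \textsc{Extend}$(S,\tau_r)$ to $S$
\ENDFOR
\STATE Report $u_p$ as the score of each item appended in this phase
\ENDFOR
\STATE \textbf{return} $S$
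\end{algorithmic}
\end{algorithm}

\subsection{Batched Double Greedy Algorithm}

Double greedy may visit the items in any order. We take a random order and refresh the gains only $m$ times. The two gains that decide an item move monotonically during the run. On average, only a $1/m$ fraction of their movement falls in that item's own batch.

\begin{algorithm}[ht]\small
\caption{Batched Double Greedy}\label{alg:dg}
\begin{algorithmic}
\STATE $X=\emptyset$;\quad $Y=[N]$;\quad assign each item independently and uniformly to one of $m$ batches
\FOR{$j=1$ to $m$}
\STATE By two sweeps, estimate $\tilde a_i\approx g_i(X)$ and $\tilde b_i\approx-g_i(Y)$ for all $i$
\FOR{each $i$ in batch $j$}
\STATE $q_i=[\tilde a_i]_+/([\tilde a_i]_++[\tilde b_i]_+)$, with $0/0=1$
\STATE With probability $q_i$ add $i$ to $X$; otherwise delete $i$ from $Y$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $X$
\end{algorithmic}
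\end{algorithm}

\subsection{Laplacian Kernels and Pivoted QR}

Any faster implementation of a sweep speeds up the whole run. Four of the six real datasets in~\cite{lsj} are regularized graph Laplacians. For such kernels the dependence on $\kappa$ becomes polylogarithmic.

\begin{corollary}[Diagonally dominant kernels]\label{cor:sdd}
If $K$ is diagonally dominant, the orderings of Theorem~\ref{thm:main} and the set of Theorem~\ref{thm:dg}(a) can be computed in expected time $\nnz(K)\poly(\cL/\eps)$.
\end{corollary}

Lemma~\ref{lem:robust}(c) involves no condition number, so it also covers singular Gram matrices. Let $\omega>2$ be such that two $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

\begin{corollary}[Column-pivoted QR]\label{cor:qr}
Let $V\in\R^{d\times N}$ have nonzero columns $v_i$, and let $\Delta\ge2$ and $\eps,\delta\in(0,1)$. In an expected number
\[
(\nnz(V)+d^\omega)\,\poly\bigl(\log(N\Delta/\delta),1/\eps\bigr)
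\]
of operations one can find a sequence of columns with the following properties, with probability at least $1-\delta$. When a column is chosen, its squared residual norm is at least $e^{-\eps}$ times the largest one. At the end, all squared residual norms are below $\max_i\|v_i\|^2/\Delta$.
\end{corollary}

For comparison, the usual algorithm updates all residual norms after each of up to $d$ pivots.

\subsection{Numerical details}

\paragraph{Scope.} Our bounds are asymptotic. Their powers of $\cL$ and $1/\eps$ are large, and we report no experiments or rounding-error analysis. Unlike the retrospective method of~\cite{lsj}, we do not reproduce the exact run: a near tie may be broken differently, and the two orderings may diverge afterwards. Every guarantee that follows from~\eqref{eq:greedy} is retained.

\paragraph{Singular kernels.} For information gain with a singular $K$, one can apply the result for $F_1$ to $I+\sigma^{-2}K$. The relevant condition number is then $1+\sigma^{-2}\|K\|$, and each gain is within an additive $\eps$ of the best.

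\section{Conclusion}

Up to logarithmic factors and a fixed tolerance, a complete greedy run for a log-determinant objective costs as many matrix--vector products as a single bilinear inverse form. For information gain and entropy, no constant-factor approximation is substantially cheaper. The reduction from $N$ steps to a few sweeps uses only monotone scores and the robustness property~\eqref{eq:robust}, so it may apply to other pivoting rules. The optimal dependence on $\log N$ and $1/\eps$ remains open.

\appendix

\section{Further Background on Sweeps}\label{app:sweep}

We use two standard facts.

\emph{Sketching}~\cite{achlioptas}. Let $W$ have $N$ rows, and let $\Omega$ have $n=O(\eta^{-2}\log(N/\delta))$ columns of independent uniform entries $\pm n^{-1/2}$. With probability at least $1-\delta$, every squared row norm of $W\Omega$ is within a factor $e^{\pm\eta}$ of the corresponding one of $W$.

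\emph{Polynomial approximation.} On $[1,\kappa]$, both $x^{-1}$ and $x^{1/2}$ have polynomial approximations of uniform error $\zeta$ and degree $O(\sqrt\kappa\log(\kappa/\zeta))$. Indeed, both are analytic and $O(\sqrt\kappa)$ in modulus inside the ellipse with foci $1,\kappa$ through $1/2$. This ellipse has Bernstein parameter $\rho\ge1+\sqrt{2/\kappa}$. Truncating the Chebyshev series at degree $t$ gives error $O(\sqrt\kappa\,\rho^{-t}/(\rho-1))$~\cite[Thm.~8.2]{trefethen}.

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Constant factors in $\eta$ and $\delta$ do not affect the bound, so we suppress them.

\emph{Entropy and mutual information.} Rescale so that $\lambda_{\min}=1$. Let $Q$ be $K_S^{-1}$, padded with zeros to size $N\times N$. Then $QKQ=Q$. Put
\[
W_1=QK^{1/2},\qquad W_2=(I-KQ)K^{1/2},
\]
so that $W_1W_1^\top=Q$ and $W_2W_2^\top=K-KQK$. For $i\in S$, row $i$ of $W_1$ has squared norm $1/s_i(S)$. For $i\notin S$, row $i$ of $W_2$ has squared norm $s_i(S)$.

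These squared norms are at least $1/\kappa$. It therefore suffices to compute $W_1\Omega$ and $W_2\Omega$ with Frobenius error $O(\eta/\sqrt\kappa)$. All factors have norm $\poly(N\kappa)$, so we may replace $K^{1/2}$ and $K_S^{-1}$ by polynomial approximations with $\zeta=\eta/\poly(N\kappa)$. A product with $K_S$ is one product with $K$. This proves the lemma for $F_1$. For $F_2$, repeat the computation at $\bar S$.

\emph{Information gain.} Let $L=\sigma^{-2}K$, with spectrum in $[\lambda,\kappa\lambda]$. Let $s_i$ and $Q$ now refer to $I+L$, whose condition number is at most $\kappa$. Then $g_i=\log(1+z_i)$, where $z_i=s_i-1\in[\lambda,\kappa\lambda]$.

If $\lambda\ge1$, then $g_i\ge\log2$, and the additive estimates above are also relative estimates. Suppose $\lambda<1$. Since $Q(I+L)Q=Q$, the matrix
\[
W_3=\bigl[(I-LQ)L^{1/2},\ \ LQ\bigr]
\qquad\text{satisfies}\qquad
W_3W_3^\top=L-LQL.
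\]
The $i$th diagonal entry on the right is $z_i$ for $i\notin S$. For $i\in S$ it is $1-Q_{ii}=z_i/s_i$. In both cases it is at least $\lambda/2$. So $W_3/\sqrt\lambda$ has squared row norms at least $1/2$, and it is built from factors of norm $\poly(\kappa)$.

We sketch these rows as before. Together with the estimates of $s_i$, this gives each $z_i$ within a factor $e^{\pm\eta}$. By concavity of $z\mapsto\log(1+z)$, it gives each $g_i$ within the same factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdd}]
A diagonally dominant $K$ is a nonnegative combination of $O(\nnz K)$ matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Hence $K=CC^\top$ for an explicit $C$ with $O(\nnz K)$ nonzeros. Use $C$ in place of $K^{1/2}$ above. The matrices $K_S$ and $I+L_S$ are also diagonally dominant. Systems in them can be solved to relative energy-norm error $\zeta$ in expected time $\nnz(K)\poly(\log N)\log(1/\zeta)$~\cite{st}. The number of sweeps is unchanged.
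\end{proof}

\section{Proofs for Greedy Orderings}

\begin{proof}[Proof of Lemma~\ref{lem:robust}(a,b)]
Assume~\eqref{eq:robust}. Let $O$ be the set of items in a longest $\tau$-chain from $S$, let $\nu=|O|$, and put $f(T)=F(S\cup T)-F(S)$. If $O\subseteq B$ there is nothing to prove, so assume otherwise.

(a) Subtracting a multiple of the cardinality from $F$ shifts all gains and $\tau$ equally. We may therefore assume that the gains lie in $[0,\Lambda]$. Then $f$ is monotone, and any item of $O\setminus B$ shows that $\tau-\eta\ge0$. By submodularity,
\[
\tau\nu\le f(O)\le f(O\cup B)\le f(B)+\sum_{i\in O\setminus B}g_i(S\cup B)\le\Lambda|B|+(\tau-\eta)\nu.
\]
Hence $|B|\ge\eta\nu/\Lambda$.

(b) The same inequalities give $e^\tau\nu\le e^{\tau+1}|B|+e^{\tau-\eta}\nu$. Hence $|B|\ge e^{-1}(1-e^{-\eta})\nu\ge\eta\nu/5$.
\end{proof}

Part (c) is proved in Appendix~\ref{app:singular}. We next analyze one call of Algorithm~\ref{alg:extend}.

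\begin{lemma}\label{lem:extend}
Let $h$ be $(\eta,\gamma)$-robust, and suppose that $h_i(S)\le\tau+1$ for all $i\notin S$. Then the output $G$ of \textsc{Extend}$(S,\tau)$ is a $(\tau-5\eta)$-chain from $S$, and
\[
\E|G|\ge\frac\gamma3\,\nu_\tau(S).
\]
\end{lemma}

\begin{proof}
\emph{The output is a chain.} An item $i\in G_j$ has $h_i(S\cup B_j)\ge\tau-5\eta$. All its predecessors in $G$ lie in $B_j$, so the claim follows from monotonicity of $h_i$.

\emph{The trial set is large.} Put $B=B_J$. Every $i\notin S\cup B$ received an estimate below $\tau-2\eta$ at some subset of $S\cup B$, since otherwise it would have joined $T_{\ell_i}$. Thus $h_i(S\cup B)<\tau-\eta$. By robustness, $|B|\ge\gamma\nu_\tau(S)$ in every run.

\emph{A constant fraction is certified.} It remains to show that $\E|B|\le3\E|G|$. Fix an item $i\notin S$, the levels of all other items, and the private randomness of the sweeps. For $1\le j<J$, compare the run with $\ell_i=j+1$ to the run with $\ell_i=j$. They agree through round $j-1$. So they have the same $\cA_{j-1}$ and the same $B_j\setminus\{i\}$.

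Suppose that $i\in T_{j+1}$ in the first run. Then $i\in\cA_j\subseteq\cA_{j-1}$ and $h_i(S\cup B_j)\ge\tau-3\eta$. In the second run we therefore have $i\in T_j$. Its true score at $S\cup B_j$ is unchanged, because $h_i$ ignores whether $i$ is present. Its estimate is thus at least $\tau-4\eta$, and $i\in G_j$. Averaging over the fixed randomness and summing over $i$ gives
\begin{equation}\label{eq:shift}
\E|T_{j+1}|\le\frac{p_{j+1}}{p_j}\,\E|G_j|.
\end{equation}

For the first batch, note that $p_1\le1/(2N)$. Given $i\in T_1$, with probability at least $1/2$ no other item has level $1$. In that case $h_i(S\cup B_1)=h_i(S)\ge\tau-3\eta$, so $i\in G_1$. Hence $\E|T_1|\le2\E|G_1|$.

Finally, $p_2=p_1$ and $p_{j+1}=2p_j$ for $j\ge2$. Adding the last bound to the inequalities~\eqref{eq:shift} gives $\E|B|\le3\E|G|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
There are $PR\lceil6/\gamma\rceil$ calls of \textsc{Extend}, each with $J+1$ sweeps.

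Put $u_0=b$. Condition on the history before phase $p$, and suppose that all remaining scores are then at most $u_{p-1}$. This holds for $p=1$. Extend the definition of $\tau_r$ to $r=0$, so that
\[
\tau_0=u_{p-1}-\eps,\qquad \tau_{r-1}=\tau_r-5\eta,\qquad \tau_R=u_p.
\]
Scores only decrease, and $u_{p-1}\le\tau_r+1$. Hence Lemma~\ref{lem:extend} applies to every call in this phase. Each appended item has, at its position in the sequence, a score in $[u_{p-1}-\eps,u_{p-1}]$. So it satisfies~\eqref{eq:greedy}, and its reported score is correct to within $\eps$.

We now show that the phase is unlikely to leave an item of score at least $u_p$. Let $S^r$ be the selected set after stage $r$, with $S^0$ the set at the start of the phase, and put
\[
n_r=\nu_{\tau_r}(S^r).
\]
All items appended in stage $r$ together form one $\tau_{r-1}$-chain from $S^{r-1}$. Their number is therefore at most $n_{r-1}$. On the other hand, each call in that stage starts from a set $S\subseteq S^r$, for which $\nu_{\tau_r}(S)\ge n_r$. Applying Lemma~\ref{lem:extend} conditionally on the past of each call gives
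\[
\E n_{r-1}\ \ge\ \E|S^r\setminus S^{r-1}|\ \ge\ \Bigl\lceil\frac6\gamma\Bigr\rceil\frac\gamma3\,\E n_r\ \ge\ 2\,\E n_r.
\]
Since $n_0\le N$, we get $\Pr(n_R\ge1)\le N2^{-R}\le\delta/P$.

If $n_R=0$, all remaining scores are below $u_p$, which is the hypothesis for the next phase. A union bound over the $P$ phases completes the proof, because $u_P\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The scores of $F_1$ and $F_2$ lie in known intervals of length $\log\kappa$ and $2\log\kappa$. The gains of $F_3$ lie between $\log(1+\lambda)$ and $\log(1+\kappa\lambda)\le\kappa\log(1+\lambda)$, where $\lambda=\lambda_{\min}/\sigma^2$. So its scores lie in a known interval of length $\log\kappa$.

Apply Theorem~\ref{thm:order} with failure probability $\delta/2$, using Lemma~\ref{lem:robust}(a) or (b). We have $P=O(\cL/\eps)$, $R=O(\cL)$, $\eta^{-1}=O(\cL/\eps)$ and $\gamma^{-1}=O(\cL^2/\eps)$. The number of sweeps is thus $T=O(\eps^{-2}\cL^5)$. By Lemma~\ref{lem:sweep}, a sweep with failure probability $\delta/(2T)$ costs $O(\sqrt\kappa\,\eps^{-2}\cL^4)$ products.

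For the analysis, replace any failed sweep by an exact one. Theorem~\ref{thm:order} applies to this corrected run, which agrees with the actual run with probability at least $1-\delta/2$.

The approximation ratio follows as in~\cite{nwf}. Let $\OPT_k$ be the best value of $F_3$ at size $k$. For $t<k$, monotonicity, submodularity and~\eqref{eq:greedy} give
\[
\OPT_k-F_3(S_t)\le ke^{\eps}\bigl(F_3(S_{t+1})-F_3(S_t)\bigr).
\]
Therefore $F_3(S_k)\ge(1-\exp(-e^{-\eps}))\OPT_k\ge(1-1/e-\eps)\OPT_k$.
\end{proof}

\section{Analysis of Batched Double Greedy}

\begin{lemma}\label{lem:dg}
Let $F$ be submodular with $F(\emptyset)=0$, and put $c_i=g_i(\emptyset)-g_i([N])$. Suppose that each estimate of $g_i$ uses fresh randomness and has expected absolute error at most $\eta_i$. Then Algorithm~\ref{alg:dg} satisfies
\[
\E F(X)\ge\tfrac12\OPT+\tfrac14F([N])-\sum_i\Bigl(2\eta_i+\frac{c_i}{m}\Bigr).
\]
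\end{lemma}

\begin{proof}
Fix an optimal set $O$. Following~\cite{buchbinder}, consider
\[
\Phi=F(X)+F(Y)+2F\bigl((O\cup X)\cap Y\bigr).
\]
It starts at $F([N])+2\OPT$ and ends at $4F(X)$.

Just before item $i$ is decided, let $a=g_i(X)$ and $b=-g_i(Y)$ be the true current values. Then $a+b\ge0$. Put $q=q_i$ and $d_i=\max(|\tilde a_i-a|,|\tilde b_i-b|)$. The set $(O\cup X)\cap Y$ lies between $X$ and $Y$. By submodularity, the expected change of $\Phi$ is therefore at least
\begin{equation}\label{eq:step}
qa+(1-q)b-2(1-q)a\quad\text{if }i\in O,
\qquad
qa+(1-q)b-2qb\quad\text{if }i\notin O.
\end{equation}

Both expressions are at least $-3d_i$. To see this, substitute $\tilde a_i,\tilde b_i$ for $a,b$, which changes each by at most $3d_i$. If both estimates are positive, the result is $(\tilde a_i-\tilde b_i)^2/(\tilde a_i+\tilde b_i)\ge0$. If exactly one is positive, then $q\in\{0,1\}$ and the result is again nonnegative. If neither is positive, we argue directly: $q=1$, $b\le d_i$ and $a\ge-b\ge-d_i$, so both expressions in~\eqref{eq:step} are at least $-3d_i$.

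It now suffices to prove $\E d_i\le2\eta_i+c_i/m$. The errors of the two sweeps contribute at most $2\eta_i$. The rest is the change in the true gains since the start of the batch. Let $X_j,Y_j$ be the sets after batch $j$, and put $w_j=g_i(X_j)-g_i(Y_j)$. If $i$ is in batch $j$, this change is at most $w_{j-1}-w_j$, since $X$ grows and $Y$ shrinks.

Consider an auxiliary run with the same randomness, in which $i$ belongs to no batch. Let $w'_j$ be its values of $w_j$. If $i$ is in batch $j$, the two runs agree through batch $j-1$, and after batch $j$ they differ only in item $i$. Hence $w_{j-1}-w_j=w'_{j-1}-w'_j$. The auxiliary run is independent of the batch of $i$. So the expected change is at most
\[
\frac1m\sum_{j=1}^m\E(w'_{j-1}-w'_j)=\frac{c_i-\E w'_m}{m}\le\frac{c_i}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dg}]
(a) Clip all estimates to the known range of the gains, which has length at most $2\log\kappa$. Then $c_i\le2\log\kappa$, and Lemma~\ref{lem:sweep} gives $\eta_i\le\eta+2\delta\log\kappa$. Take $\eta=\eps/8$, $\delta=\eps/(16\log\kappa)$ and $m=\lceil4\log\kappa/\eps\rceil$.

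(b) Put $\beta_i=\sum_{j\ne i}K_{ij}^2/\lambda_{\min}^2$. We first bound $\sum_i\beta_i$. For a set $S$, let $C=K_S^{-1/2}K_{S,\bar S}K_{\bar S}^{-1/2}$. Since $F_1([N])\ge0$,
\[
2\OPT\ge F_1(S)+F_1(\bar S)-F_1([N])=-\log\det(I-CC^\top)\ge\|C\|_F^2\ge\frac{\|K_{S,\bar S}\|_F^2}{\lambda_{\max}^2}.
\]
Averaging over a uniformly random $S$ gives $\sum_i\beta_i\le8\kappa^2\OPT$.

Next we estimate $g_i(S)$ with error proportional to $\beta_i$. Rescaling $K$ shifts all gains by a known constant, so for this step assume $\lambda_{\min}=1$. Let $K'$ be the off-diagonal part of $K$, and take $Q,W_1$ as for $F_1$ in Appendix~\ref{app:sweep}. Put $r_i=(K'QK')_{ii}\in[0,\beta_i]$. Expanding the product gives
\[
s_i(S)=K_{ii}-r_i\quad(i\notin S),
\qquad
s_i(S)=\frac{K_{ii}^2}{K_{ii}+r_i}\quad(i\in S).
\]
Taking $S=[N]$ shows that $c_i=\log(1+r_i/K_{ii})\le\beta_i$.

The number $r_i$ is the squared norm of row $i$ of $K'W_1$, and row $i$ of $K'$ has norm $\sqrt{\beta_i}$. Multiplying the computed sketch $W_1\Omega$ by $K'$ therefore estimates each $r_i$ within $\eta\beta_i$, except with probability $\delta$. Clip the estimate to $[0,\beta_i]$, and for $i\notin S$ also to at most $K_{ii}-1$. On these ranges, which contain the true value, $\log s_i(S)$ is a $1$-Lipschitz function of $r_i$. Hence $\eta_i\le(\eta+\delta)\beta_i$.

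Choose $m=\lceil40\kappa^2/\eps\rceil$ and $\eta=\delta=1/m$. The loss in Lemma~\ref{lem:dg} is then at most $(5/m)\sum_i\beta_i\le\eps\OPT$.
\end{proof}

\section{Proof of the Lower Bound}

We construct two spectra that are concentrated at different points but share about $\sqrt\kappa$ moments. We then show that few products cannot tell them apart.

\begin{lemma}[Matching moments]\label{lem:moments}
For every $M\ge2$ and $\xi\in(0,1)$ there is $c'>0$ such that, for all large $\kappa$, there are finitely supported probability measures $\mu^+$ on $[M,\kappa]$ and $\mu^-$ on $\{1\}\cup(M,\kappa]$ with the following properties. Their moments agree up to degree $c'\sqrt\kappa$, and
\[
\int_{x>M}\log(1+x/M)\,d\mu^\pm(x)\le\xi.
\]
\end{lemma}

\begin{proof}
Put $\theta=(\xi/53)^2$ and $d=\lfloor\sqrt{\theta\kappa/M}\rfloor$. For large $\kappa$ we have $d\ge\frac12\sqrt{\theta\kappa/M}$. Let $T(x)=T_d(1-2x/\kappa)$, where $T_d$ is the Chebyshev polynomial. Since $|T_d'|\le d^2$ on $[-1,1]$, we have $1-2\theta\le T\le1$ on $[0,M]$.

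The roots of $T$ are $x_j=\kappa\sin^2(\phi_j/2)$, where $\phi_j=(2j-1)\pi/(2d)$ and $1\le j\le d$. They satisfy
\[
y_j:=\frac{x_j}M\ge\frac{j^2}{4\theta}\ge2,
\qquad
|T'(x_j)|=\frac{2d}{\kappa\sin\phi_j}\ge\frac{d}{\sqrt{\kappa x_j}}.
\]
If $p$ is a polynomial of degree at most $d$, the residues of $(M-1)p(x)/\bigl((x-1)(x-M)T(x)\bigr)$ sum to zero. That is,
\begin{equation}\label{eq:residue}
\frac{p(M)}{T(M)}-\frac{p(1)}{T(1)}+\sum_{j=1}^dw_jp(x_j)=0,
\qquad
w_j=\frac{M-1}{(x_j-1)(x_j-M)T'(x_j)}.
\end{equation}
The bounds above give $|w_j|\le4M\sqrt\kappa/(d\,x_j^{3/2})\le8\theta^{-1/2}y_j^{-3/2}$. Using $\log(1+y)\le\sqrt y$, we obtain
\[
\sum_j|w_j|\log(1+y_j)\le8\theta^{-1/2}\sum_j\frac{4\theta}{j^2}\le53\sqrt\theta=\xi.
\]
The positive and negative parts of the signed measure in~\eqref{eq:residue} have the same mass, by the case $p=1$. This mass is at least $1/T(M)\ge1$. Normalizing the two parts gives $\mu^+$ and $\mu^-$.
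\end{proof}

The next lemma is a version of the reduction to block Krylov methods of Chewi et al.~\cite{chewi}. We include a proof of the form that we need.

\begin{lemma}[Indistinguishability]\label{lem:indist}
Let $\mu^\pm$ be finitely supported probability measures whose moments agree up to degree $4q$. Let $D^\pm$ be $n\times n$ diagonal matrices whose entries are the atoms $x$ of $\mu^\pm$, each repeated $n\mu^\pm(x)+O(1)$ times. Let $U$ be a Haar orthogonal matrix. For any algorithm that makes $q$ products, its outputs on $U^\top D^+U$ and on $U^\top D^-U$ have total variation distance $o(1)$ as $n\to\infty$, uniformly over algorithms.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm, and write $A=U^\top DU$ with $D=D^\pm$. We reveal more than the algorithm asks for. Start from the empty list $H_0$. At step $t$, choose by a fixed rule a unit vector $v_t\perp H_{t-1}$ such that the query lies in $\operatorname{span}(H_{t-1},v_t)$, and reveal
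\[
H_t=\bigl(A^pv_s:\ 1\le s\le t,\ 0\le p\le t+1-s\bigr).
\]
This list contains $AH_{t-1}$ and $Av_t$, so it determines the answer to the query.

We expose $U$ gradually. By invariance of Haar measure, after any adaptive evaluations of $U$ and $U^\top$, the matrix $U$ is uniform among the orthogonal matrices consistent with them. Given $H_{t-1}$ and $UH_{t-1}$, the vector $u_t=Uv_t$ is thus a uniform unit vector orthogonal to $UH_{t-1}$. Generate it by projecting and normalizing a fresh standard Gaussian vector $z_t$. This determines the list $UH_t=(D^pu_s)$.

We obtain $H_t$ by applying $U^\top$ to this list. It is uniformly distributed among the lists that extend $(H_{t-1},v_t)$ and have the same Gram matrix as $UH_t$. Hence the whole transcript can be generated from these Gram matrices and independent randomness.

Put $Z=[z_1,\dots,z_q]$ and $\Gamma=(Z^\top D^pZ)_{0\le p\le2q}$. By induction on $t$, each vector of $UH_t$ is a linear combination of the vectors $D^pz_s$ with $s\le t$ and $p\le t+1-s$, and the coefficients are functions of $\Gamma$. So the Gram matrices are functions of $\Gamma$, and these functions are the same for both signs. It remains to compare the two laws of $\Gamma$.

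We have $Z^\top D^pZ=\sum_xx^pW_x$, where the $W_x$ are independent $q\times q$ Wishart matrices with $n\mu^\pm(x)+O(1)$ degrees of freedom. For fixed $q$ and $r\to\infty$, a Wishart matrix with $r$ degrees of freedom is within total variation distance $o(1)$ of $rI+\sqrt r\,\Xi$~\cite{bder}. Here $\Xi$ is symmetric with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Changing $r$ by $O(1)$ changes this Gaussian law by $o(1)$.

We may therefore replace each $W_x$ by $n\mu^\pm(x)I+\sqrt{n\mu^\pm(x)}\,\Xi_x$, with independent $\Xi_x$. Then $\Gamma$ is Gaussian, and its mean and covariance depend only on the moments of $\mu^\pm$ up to degree $4q$. These agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mu^\pm$ from Lemma~\ref{lem:moments}, with $M$ and $\xi$ to be chosen, and let $c=c'/4$. Let $A$ be block diagonal with independent Haar-rotated blocks of size $n$. One uniformly chosen \emph{good} block has spectrum $D^+$, and the other, \emph{bad}, blocks have spectrum $D^-$. Write $I^+$ for the index set of the good block.

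A product with $A$ is one product with each block. Apply Lemma~\ref{lem:indist} to the good block, treating the others as randomness of the algorithm. Given $I^+$, the output $S$ is then within total variation distance $o(1)$ of its law when all blocks are bad. So $S$ is asymptotically independent of $I^+$.

Write $A=A^0+A^1$, where $A^0$ is diagonal with entries $M$ on $I^+$ and $1$ elsewhere. Then $A^1\succeq0$, and each block contributes at most $\xi n+O(1)$ to $\log\det(I+A^1/M)$. We also use
\begin{equation}\label{eq:split}
\det\bigl((B+C)_S\bigr)\le\det(B_S)\det(I+C)\qquad\text{for }B\succeq I,\ C\succeq0.
\end{equation}

(a) Take $M=\lceil8/\alpha\rceil$ blocks, $\xi=M^{-2}$, $K=A$, $\sigma^2=M$ and $k=n$. The good block shows that $\OPT\ge n\log2\ge k/2$. For the algorithm, $\E|S\cap I^+|\le n/M+o(n)$. Hence~\eqref{eq:split} gives
\[
\E F_3(S)\le\E|S\cap I^+|\log2+\frac nM+M\xi n+O(1)\le\frac{3n}M+o(n).
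\]
For large $n$ this is less than $\alpha n/2$.

(b) Take two blocks, $M=4$, $\xi=\alpha/16$ and $K=A/2$. Since $A\succeq A^0$, we have $\det K\ge1$ and $\OPT\ge n\log2\ge N/3$. By~\eqref{eq:split} and $\log(1+x)\le4\log(1+x/4)$,
\[
F_1(S)\le\bigl(|S\cap I^+|-|S\setminus I^+|\bigr)\log2+8\xi n+O(1).
\]
The first term has expectation $o(n)$. So $\E F_1(S)\le\alpha n/2+o(n)$, which is less than $\alpha n\log2$ for large $n$.

In both cases the lower bound on $\OPT$ holds for every instance. Some fixed instance therefore has expected value below $\alpha\,\OPT$.
\end{proof}

\section{Generalization: Singular Gram Matrices}\label{app:singular}

\begin{proof}[Proof of Lemma~\ref{lem:robust}(c)]
Assume~\eqref{eq:robust}. Project all vectors orthogonally to those indexed by $S$, and rescale so that $\tau=0$. Let $O$ be a longest chain, and put $\nu=|O|$ and $t=|B|$. We may assume $t<\nu$. Then $t\ge1$, because the first item of $O$ has score at least $0$ at $S$.

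Let $C$ be the Gram matrix of the vectors in $O$. Its determinant is the product of their successive squared residuals, so $\det C\ge1$. Let $C'$ be their Gram matrix after also projecting out the vectors in $B$. By~\eqref{eq:robust}, $\tr C\le e\nu$ and $\tr C'\le e^{-\eta}\nu$.

The matrix $C-C'$ is positive semidefinite of rank at most $t$. With eigenvalues in decreasing order, this gives $\lambda_{j+t}(C)\le\lambda_j(C')$. Apply the inequality of arithmetic and geometric means to the top $t$ eigenvalues of $C$, and separately to the others:
\[
1\le\det C\le\Bigl(\frac{e\nu}{t}\Bigr)^{t}\Bigl(\frac{e^{-\eta}\nu}{\nu-t}\Bigr)^{\nu-t}.
\]
Put $x=t/\nu$. Taking logarithms, and using $(1-x)\log\frac1{1-x}\le x$ and $\eta\le1$, we get
\[
\eta\le x\bigl(3+\log(1/x)\bigr)\le3\sqrt x.
\]
Thus $t\ge\eta^2\nu/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qr}]
We may assume $\delta\le1/N$. Apply Theorem~\ref{thm:order} to the scores of Lemma~\ref{lem:robust}(c), with $b=\log\max_i\|v_i\|^2$ and $a=b-\log\Delta$. Treat failed sweeps as in the proof of Theorem~\ref{thm:main}. It remains to bound the cost of a sweep at a set $Z$.

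Let $V_Z$ consist of the columns indexed by $Z$. A rank factorization of a $d\times d$ matrix, and hence its pseudoinverse, takes $O(d^\omega)$ operations~\cite{imh}. So $V_Z^\dagger=V_Z^\top(V_ZV_Z^\top)^\dagger$ and $V_ZV_Z^\dagger$ take $O((|Z|+d)d^{\omega-1})$ operations.

For $i\in Z$, let $y_i^\top$ be row $i$ of $V_Z^\dagger$. The matrix $V_Z^\dagger V_Z$ projects orthogonally onto the row space of $V_Z$. If $y_i^\top v_i<1$, then $v_i$ lies in the span of the other columns, and its score is $-\infty$. Otherwise $y_i$ lies in the range of $V_Z$ and is orthogonal to the other columns, so the distance from $v_i$ to their span is $1/\|y_i\|$.

For $i\notin Z$, we sketch the norms of $(I-V_ZV_Z^\dagger)v_i$. This takes $O\bigl((\nnz V+d^2)\eta^{-2}\log(N/\delta')\bigr)$ operations for failure probability $\delta'$.

In the corrected run, the selected columns are linearly independent. So $|S|\le d$ and $|G|\le d$ in each call of \textsc{Extend}. The proof of Lemma~\ref{lem:extend} gives $\E|B|\le3\E|G|$ without any assumption on the size of the scores. Hence $\E|Z|\le4d$ in each sweep. The actual run differs from the corrected one with probability at most $1/N$, and always has $|Z|\le N$. This adds at most $1$ to $\E|Z|$, and the bound follows.
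\end{proof}

\end{document}
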